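# Policy Selection by Importance Sampling That Is Fair at Every Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of choosing one of $k$ policies using $n$ trajectories generated by another policy. Doroudi, Thomas and Brunskill call a selection algorithm *fair* if no policy is chosen more often than the best one. They prove that importance sampling is fair for two policies once $n$ is large relative to the unknown gap between their values. We remove this condition. We give a randomized algorithm, built on the same importance-weighted returns, that runs in linear time, always returns a policy, and has selection probabilities ordered exactly as the true values for every $n$ and $k$. With returns in $[0,1]$, importance weights at most $W$ and gap $\Delta$, it finds the best policy with probability $1-\delta$ from $O(W\Delta^{-2}\ln(k/\delta))$ trajectories, which is optimal even among unfair algorithms. Its regret is $O((\ln k)\sqrt{W/n})$. We prove that this is optimal among fair algorithms, although unfair ones attain $O(\sqrt{W\ln k/n})$.

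## 1 INTRODUCTION

In *off-policy policy selection*, data collected under one policy are used to decide which of several other policies to deploy. The usual method estimates each value by importance sampling (IS) (Precup et al., 2000) and takes the largest estimate. We call this *plain IS*. Doroudi et al. (2017) showed that plain IS can return the worse of two policies most of the time. Their main guarantee, Theorem 6.2, excludes this when the sample size exceeds a threshold that is quadratic in the largest importance weight and in the inverse gap. Since the gap is unknown, their algorithm asks the user to guess it, and declines to choose if the sample is too small.

Our main result, Theorem 5.1, is that a different use of the same importance-weighted returns is strictly fair with no condition on the sample size, the gap or the number of policies. The algorithm needs no guess and never declines. Its error probability obeys a Bernstein-type bound of the same form as the standard bound for plain IS. The construction is a race in which each policy must win after a random part of its own evidence has been deleted.

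We then determine, up to constant factors, what fairness costs. For identifying a best policy that is separated from the rest, it costs nothing. For achieving a given expected loss in value, it multiplies the necessary sample size by $\ln k$. Our algorithm attains both optimal rates at once. We also show that its one remaining assumption, bounded weighted returns, cannot be dropped.

The closest earlier work outside reinforcement learning concerns forecasting competitions. Witkowski et al. (2023) call our ordering property *rank accuracy* and obtain it from a lottery whose probabilities are affine in the scores. They also study holding one lottery per observation and selecting the most frequent winner. For i.i.d. data that rule is fair too, since the numbers of wins are multinomial with cell probabilities ordered like the means. However, it needs $\Omega(k\ln k)$ observations even for a constant gap (Frongillo et al., 2021), where we need $O(\ln k)$. Randomized rounding of outcomes was used earlier for two treatments by Schlag (2006). Dughmi et al. (2017) sample exactly from exponential weights on $k$ unknown means at inverse temperature $\lambda$. They use $O(\lambda^4k^2\ln(\lambda k))$ samples in expectation, with no fixed bound, so their sampler does not apply to a fixed batch. From that literature we borrow the use of products of independent samples to represent powers of a mean. We also use the exponential race, or Gumbel-max trick (see Maddison et al., 2014), and product weights similar to those of Cesa-Bianchi et al. (2007). A squared logarithm in sample complexity also appears under the different constraint of replicability (Bun et al., 2023; arXiv:2612.46744).

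## 2 BACKGROUND

A known behavior policy $\pi_b$ generates independent trajectories $\tau_1,\dots,\tau_n$ in an unknown environment. The *return* of a trajectory is its total reward, which we assume is nonnegative, as Doroudi et al. do. There are $k\ge2$ candidate policies $\pi_1,\dots,\pi_k$, and the value $V_j$ is the expected return under $\pi_j$.

We write $*$ for the index of a best policy and put $\Delta_j=V_*-V_j$. The *gap* is $\Delta=\min_{j\ne *}\Delta_j$.

### 2.1 IMPORTANCE SAMPLING

We assume that $\pi_b$ gives positive probability to every action that a candidate can take. Let $w_{ij}$ be the product, along $\tau_i$, of the ratios of the action probabilities under $\pi_j$ and $\pi_b$. Let $Z_{ij}$ be $w_{ij}$ times the return of $\tau_i$.

The vectors $(Z_{i1},\dots,Z_{ik})$ are i.i.d., and $\mathbf E Z_{ij}=V_j$. Their coordinates may be arbitrarily dependent. We write $(Z_1,\dots,Z_k)$ for a generic copy. Plain IS returns a maximizer of $\sum_i Z_{ij}$.

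### 2.2 RANGE AND SECOND MOMENTS

Let $M>0$ be a known upper bound on all $Z_{ij}$. In the notation of Doroudi et al., one can take $M=\max_j w^{\pi_j}_{\rm Max}V^{\pi_j}_{\rm Max}$, where the factors are the largest possible weight and return. Define
$$\sigma^2=\max_{j,l}\mathbf E(Z_j-Z_l)^2 .$$
This quantity is unknown to the algorithm and can be much smaller than $M^2$.

In the *$W$-bounded setting*, returns lie in $[0,1]$ and weights are at most $W$. We then take $M=W$, and $(Z_j-Z_l)^2\le W(Z_j+Z_l)$ gives $\sigma^2\le 2W$.

## 3 FAIR POLICY SELECTION

Let $p_j$ be the probability, over the data and any internal randomness, that an algorithm returns $\pi_j$. An algorithm may *abstain* by returning no policy. If it never abstains, its *regret* is $\sum_jp_j\Delta_j$.

**Definition 3.1** (Doroudi et al., 2017). Suppose that the values are distinct. An algorithm is *fair* if $p_*\ge p_j$ for all $j\ne*$, and *strictly fair* if these inequalities are strict.

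Our lower bounds assume only this. Our algorithms satisfy more.

**Definition 3.2.** An algorithm is *order-preserving* if, in every environment, $V_j>V_l$ implies $p_j>p_l$, and $V_j=V_l$ implies $p_j=p_l$.

Theorem 6.2 of Doroudi et al. states that plain IS is fair for $k=2$ if
$$n\ \ge\ \frac{\ln 2}{2}\cdot\frac{\big(w^{\pi_1}_{\rm Max}V^{\pi_1}_{\rm Max}+w^{\pi_2}_{\rm Max}V^{\pi_2}_{\rm Max}\big)^2}{\Delta^2}. \tag{1}$$

A better analysis of plain IS cannot eliminate such a condition, because they also give an unfair instance for every $n$. With three policies, even the quadratic dependence on $1/\Delta$ is unavoidable, as the bandit in Table 1 shows.

**Table 1:** Action probabilities in a bandit with deterministic rewards. The behavior policy is uniform, so all weights are at most 3.

| | $a_1\ (R=1)$ | $a_2\ (R=1)$ | $a_3\ (R=0)$ |
|---|---|---|---|
| $\pi_1$ | $1/2$ | $1/2$ | $0$ |
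| $\pi_2$ | $1-\Delta$ | $0$ | $\Delta$ |
| $\pi_3$ | $0$ | $1-\Delta$ | $\Delta$ |

Let $N_1$ and $N_2$ count the occurrences of $a_1$ and $a_2$. Plain IS can return the best policy, $\pi_1$, only if $|N_1-N_2|\le n\Delta/(1-\Delta)$. By the central limit theorem, this probability tends to zero when $n\to\infty$ and $n\Delta^2\to0$. This is an instance of the advantage that noisy contestants have when a maximum is taken (Evans et al., 2019). To be fair at every sample size, we must change the selection rule.

## 4 A RACE WITH DELETIONS

Our basic procedure takes $m\ge1$ trajectories and a scale $b>M$. Each policy has an exponential clock, which is sped up by the trajectories on which that policy scores well. To judge $\pi_j$, we delete each trajectory with probability proportional to the score of $\pi_j$ on it, and run all the clocks on what remains.

> **Algorithm 1** Race$(\tau_1,\dots,\tau_m;\,b)$
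>
> 1. Put $y_{ij}=Z_{ij}/b$.
> 2. Independently draw $\xi_1,\dots,\xi_m$ uniform on $[0,1]$ and $X_1,\dots,X_k$ exponential with mean 1.
> 3. Put $S_j=\{i:\xi_i\ge y_{ij}\}$ and $H_l(S)=X_l\prod_{i\in S}(1-y_{il})$.
> 4. Say that $j$ *beats* $l$ if $H_j(S_j)<H_l(S_j)$.
> 5. If some $j$ beats every $l\ne j$, return $\pi_j$. Otherwise abstain.

Different policies are judged on different data, so it might seem that several could win. Using the same $\xi_i$ for all policies prevents this. Let $q_j$ be the probability that Algorithm 1 returns $\pi_j$.

**Theorem 4.1.** *At most one policy beats all the others, and Algorithm 1 can be run in $O(mk)$ arithmetic operations. In every environment there is a polynomial $F$ of degree $m$, with positive coefficients, such that*
$$q_j=F(V_j)\qquad\text{for all } j.$$
*In particular, Algorithm 1 is order-preserving.*

The polynomial depends on the whole joint distribution of the weighted returns, but it is the same for all candidates. Thus a policy gains no advantage over another from its variance, its skewness or its correlation with the rest. The next theorem describes the role of the scale.

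**Theorem 4.2.** *Algorithm 1 has the following properties.*

1. *For each $j$, $q_j\le e^{-m\Delta_j/b}$. Moreover, $\sum_jq_j\Delta_j\le(1+\ln k)\,b/m$.*
2. *It abstains with probability at most $m\sigma^2/\big(b(b-M)\big)$.*
3. *If $\Delta>0$ and $b\ge M+2\sigma^2/\Delta$, then $1-q_*\le(k-1)e^{-m\Delta/(2b)}$.*

Both theorems are proved in Supplementary Material A. At $b=M+2\sigma^2/\Delta$, the last bound becomes
$$(k-1)\exp\Big(-\frac{m\Delta^2}{4\sigma^2+2M\Delta}\Big).$$
In the $W$-bounded setting this exponent is at least $m\Delta^2/(10W)$, whereas the Hoeffding bound behind (1) has exponent $m\Delta^2/(2W^2)$. A poor choice of $b$ can reduce accuracy, but it cannot affect fairness.

## 5 GUARANTEEING FAIRNESS AT EVERY SAMPLE SIZE

It remains to remove abstention and to choose the scale. For the first task we repeat the race on fresh blocks of decreasing size.

> **Algorithm 2** Cascade$(\tau_1,\dots,\tau_N;\,b)$
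>
> 1. If $N=0$, return a uniformly random candidate.
> 2. Run Race with scale $b$ on the first $\lceil N/2\rceil$ trajectories. If it returns a policy, return that policy.
> 3. Otherwise run Cascade with scale $b$ on the other $\lfloor N/2\rfloor$ trajectories.

For the second task we use a pilot sample. It determines two scales and has no other influence on the selection. Every call to Race uses fresh randomness.

> **Algorithm 3** Select$(\tau_1,\dots,\tau_n;\,M)$
>
> 1. Put $m=\lfloor n/3\rfloor$. If $m=0$, return the result of Cascade on all the data with scale $2M$.
> 2. Let $\hat\Delta$ be the difference between the two largest of the estimates $\hat V_j=\frac1m\sum_{i\le m}Z_{ij}$. Put
> $$Q=\max_j\sum_{i\le m}(Z_{ij}-Z_{i1})^2,\qquad d=\max\{\hat\Delta,\ \sqrt Q/m\}.$$
> 3. With the convention $0/0=0$, put
> $$b_1=24\Big(M+\frac{Q}{md}\Big),\qquad b_2=2\sqrt{M^2+Q}.$$
> 4. Run Race$(\tau_{m+1},\dots,\tau_{2m};\,b_1)$. If it returns a policy, return that policy.
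> 5. Otherwise return the result of Cascade$(\tau_{2m+1},\dots,\tau_n;\,b_2)$.

**Theorem 5.1.** *For every $k\ge2$ and $n\ge1$, Algorithm 3 uses $O(nk)$ arithmetic operations and always returns a policy. Moreover:*

*(a) It is order-preserving, and hence strictly fair.*

*(b) If $\Delta>0$, then*
$$1-p_*\ \le\ 6k\exp\Big(-\frac{n\Delta^2}{432(\sigma^2+M\Delta)}\Big).$$

*(c) For a universal constant $C$, its regret is at most*
$$C\Big(\frac{\sigma\ln k}{\sqrt n}+\frac{M(\ln k)^{3/2}}{n}\Big).$$

The proof is in Supplementary Material B. We have not optimized the constants.

Part (a) replaces condition (1) by $n\ge1$, and it orders all $k$ selection probabilities. In the $W$-bounded setting, part (b) gives error at most $\delta$ once $n\ge1296\,W\Delta^{-2}\ln(6k/\delta)$. Part (c) gives regret
$$O\big(\min\{1,\ (\ln k)\sqrt{W/n}\}\big). \tag{2}$$
To see this, put $x=(\ln k)\sqrt{W/n}$. When $x\le1$, the second term in (c) is $x^2/\sqrt{\ln k}=O(x)$, and regret never exceeds 1.

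## 6 THE COST OF FAIRNESS

We now show that both rates are optimal. For $W\ge2$, define a family $\mathcal F(k,W)$ of one-step problems as follows.

- An environment is any law $\nu$ of a pair $(x,r)\in\{0,1\}^k\times\{0,1\}$.
- The agent observes $x$, takes an action $A\in\{0,1\}$, and receives reward $Ar$.
- Policy $\pi_j$ takes action $x_j$. The behavior policy takes action 1 with probability $1/W$.

These problems are $W$-bounded, and $V_j(\nu)=\mathbf E_\nu[x_jr]$. We say that an algorithm is *fair on* a family if it is fair in every member with distinct values. Algorithms may be randomized and may be designed for the family and for the given $n$. All proofs for this section are in Supplementary Material C.

### 6.1 IDENTIFYING THE BEST POLICY

A standard change-of-measure argument shows that the sample size obtained from Theorem 5.1(b) is optimal even if fairness is not required.

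**Theorem 6.1.** *Let $0<\Delta\le1/8$ and $0<\delta\le1/4$. Suppose that an algorithm returns the best policy with probability at least $1-\delta$ in every member of $\mathcal F(k,W)$ with gap $\Delta$. Then*
$$n\ge \frac{W\ln(k/\delta)}{256\,\Delta^2}.$$

### 6.2 REGRET

The rate (2) has $\ln k$ where plain IS has $\sqrt{\ln k}$. Every fair algorithm pays this price.

**Theorem 6.2.** *Let $k\ge4$, and consider an algorithm that is fair on $\mathcal F(k,W)$ at sample size $n$. In some member of the family, with probability at least $1/4$, it either abstains or returns a policy $\pi_j$ with*
$$\Delta_j\ \ge\ \tfrac1{48}\min\{1,\ (\ln k)\sqrt{W/n}\}.$$

Definition 3.1 appears to constrain only the probability of the best policy. However, selection probabilities are polynomials in the environment, and this forces *any* two policies of equal value to be selected equally often. We arrange the candidates in about $\ln k$ levels, each at least three times as large as the one before. Two environments that are hard to distinguish tie alternate pairs of adjacent levels. Equal treatment then forces a constant share of the probability onto the last level.

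**Corollary 6.3.** *Let $k\ge2$, $W\ge2$ and $n\ge1$, and consider algorithms that never abstain. Up to universal constant factors, the minimax regret on $\mathcal F(k,W)$ is*
$$\min\{1,\sqrt{W\ln k/n}\}\quad\text{among all algorithms,}$$
$$\min\{1,(\ln k)\sqrt{W/n}\}\quad\text{among fair algorithms.}$$

### 6.3 UNBOUNDED WEIGHTS

Both (1) and Theorem 5.1 assume a bound on the weighted returns. To see that this cannot be dropped, take $k=2$ and modify the family as follows. The observation also contains an integer $u\ge2$, the behavior policy takes action 1 with probability $1/u$, and an environment is any law of $(x,u,r)$. Call this family $\mathcal F_\infty$. The next result is in the spirit of Bahadur and Savage (1956).

**Theorem 6.4.** *At any fixed sample size, an algorithm that is fair on $\mathcal F_\infty$ has $p_1=p_2$ in every environment.*

## 7 CONCLUSION

When importance-weighted returns are bounded, fairness with respect to value needs no minimum sample size, no guessed gap and no abstention. One linear-time algorithm is strictly fair for all $n$ and $k$, identifies the best policy at the optimal rate, and has regret of the smallest order that fairness permits. We leave open the best constants, and the optimal dependence on the failure probability when a nearly best policy is sought without a gap.

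# SUPPLEMENTARY MATERIAL

## A PROOFS FOR THE RACE

For $S\subseteq\{1,\dots,m\}$, put
$$U_l(S)=\prod_{i\in S}(1-y_{il})^{-1},\qquad D(S)=\sum_{l=1}^kU_l(S).$$
These are positive and finite because $0\le y_{il}\le M/b<1$.

*Proof of Theorem 4.1.* We first show that two policies cannot beat each other. Fix $j\ne l$ and let $\rho_i=(1-y_{ij})/(1-y_{il})$. If each beat the other, then
$$\prod_{i\in S_j}\rho_i<\frac{X_l}{X_j}<\prod_{i\in S_l}\rho_i. \tag{3}$$
For $i\in S_j\setminus S_l$ we have $y_{ij}\le\xi_i<y_{il}$, so $\rho_i>1$. Likewise $\rho_i<1$ for $i\in S_l\setminus S_j$. Hence
$$\prod_{i\in S_j}\rho_i\ \ge\prod_{i\in S_j\cap S_l}\rho_i\ \ge\ \prod_{i\in S_l}\rho_i,$$
which contradicts (3). So there is at most one winner.

Testing whether $j$ beats $l$ takes $O(m)$ operations. A positive answer rules out $l$ as the winner, and a negative answer rules out $j$. Thus $k-1$ tests leave one candidate, and $k-1$ more decide whether it wins.

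Next we compute $q_j$. Given the data and the $\xi_i$, the variables $H_l(S_j)$, for $1\le l\le k$, are independent exponentials with rates $U_l(S_j)$. Therefore
$$q_j=\mathbf E\Big[\frac{U_j(S_j)}{D(S_j)}\Big]. \tag{4}$$
Given the data alone,
$$\Pr(S_j=S\mid\text{data})=\prod_{i\notin S}y_{ij}\prod_{i\in S}(1-y_{ij})=\frac{\prod_{i\notin S}y_{ij}}{U_j(S)}.$$
Substituting into (4) cancels $U_j$ and gives
$$q_j=\sum_S\mathbf E\Big[\frac{\prod_{i\notin S}y_{ij}}{D(S)}\Big]. \tag{5}$$
In each term, the numerator and denominator depend on disjoint sets of trajectories. Since the trajectories are i.i.d. and $\mathbf Ey_{ij}=V_j/b$,
$$q_j=\sum_{h=0}^m\binom mh\,\mathbf E\Big[\frac1{D(\{1,\dots,m-h\})}\Big]\Big(\frac{V_j}{b}\Big)^h .$$
The coefficients are positive and do not depend on $j$. As $m\ge1$, the polynomial is strictly increasing on $[0,\infty)$. □

*Proof of Theorem 4.2.* For part 1, use $D(S)\ge U_*(S)$ in (5):
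$$q_j\le\sum_S\mathbf E\Big[\prod_{i\notin S}y_{ij}\prod_{i\in S}(1-y_{i*})\Big]=\Big(1-\frac{\Delta_j}{b}\Big)^m\le e^{-m\Delta_j/b}.$$
So the probability of returning a policy with $\Delta_j>x$ is at most $\min\{1,ke^{-mx/b}\}$. Integrating over $x\ge0$ gives $(1+\ln k)b/m$.

For the other parts, apply Jensen's inequality to (4):
$$q_j\ge\Big(\sum_l\mathbf E\frac{U_l(S_j)}{U_j(S_j)}\Big)^{-1}.$$
The ratio $U_l(S_j)/U_j(S_j)$ is a product of $m$ i.i.d. factors. The $i$th factor is $(1-y_{ij})/(1-y_{il})$ if $i\in S_j$, and 1 otherwise. Its mean given the data is
$$y_{ij}+\frac{(1-y_{ij})^2}{1-y_{il}}=1+(y_{il}-y_{ij})+\frac{(y_{il}-y_{ij})^2}{1-y_{il}}.$$
Its unconditional mean is therefore at most
$$1+\frac{V_l-V_j}{b}+\frac{\sigma^2}{b(b-M)}.$$
Writing $\theta=m\sigma^2/(b(b-M))$, we obtain
$$q_j\ \ge\ \Big(1+e^{\theta}\sum_{l\ne j}e^{m(V_l-V_j)/b}\Big)^{-1}. \tag{6}$$

In particular, $q_j\ge e^{-\theta}e^{mV_j/b}/\sum_le^{mV_l/b}$. Summing over $j$ gives $\sum_jq_j\ge e^{-\theta}\ge1-\theta$, which is part 2.

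Under the hypothesis of part 3 we have $\theta\le m\Delta/(2b)$. Then (6) gives $q_*\ge\big(1+(k-1)e^{-m\Delta/(2b)}\big)^{-1}$, and part 3 follows. □

## B PROOF OF THE MAIN THEOREM

Write $\Lambda=1+\ln k$. We use Bernstein's inequality in the following form (Boucheron et al., 2013). If $\bar Y$ is the mean of $m$ i.i.d. copies of $Y$, where $\operatorname{Var}Y\le v$ and $|Y-\mathbf EY|\le c$, then
$$\Pr(|\bar Y-\mathbf EY|>x)\le2\exp\Big(-\frac{mx^2}{2v+2cx/3}\Big). \tag{7}$$

**Lemma B.1.** *For $N\ge1$ and $b\ge2M$, Algorithm 2 is order-preserving and has regret at most*
$$\Lambda\Big(\frac{6b}{N+1}+\frac{128\sigma^2}{b}\Big).$$

*Proof.* The blocks are independent. So the probability of returning $\pi_j$ is $q_j+a\,p_j'$, where $q_j$ and $a$ are the selection and abstention probabilities of the first race, and $p'_j$ is the selection probability of the recursive call. By induction, starting from the uniform choice, $V_j\ge V_l$ implies $p'_j\ge p'_l$. Theorem 4.1 now gives order preservation.

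If $\sigma=0$, all values agree and the regret is zero. Otherwise let $f(N)$ be the regret divided by $\Lambda b$. Then $f(0)\le1$. Since $b-M\ge b/2$, parts 1 and 2 of Theorem 4.2 give, for $N\ge1$,
$$f(N)\le\frac1{\lceil N/2\rceil}+\min\Big\{1,\frac{2N\sigma^2}{b^2}\Big\}f(\lfloor N/2\rfloor). \tag{8}$$

Put $K=b^2/(8\sigma^2)$. For $N\le K$ we claim that $f(N)\le6/(N+1)$. This holds at $N=0$. For $1\le N\le K$, the minimum in (8) is at most $1/4$. Also $\lceil N/2\rceil\ge(N+1)/3$ and $\lfloor N/2\rfloor+1\ge(N+1)/2$. So induction gives
$$f(N)\le\frac3{N+1}+\frac14\cdot\frac{12}{N+1}=\frac6{N+1}.$$

For $N>K$, put $N_0=N$ and $N_{h+1}=\lfloor N_h/2\rfloor$. Let $r$ be the first index with $N_r\le K$. Then $N_h>2^{r-1-h}K$ for $h<r$, and $N_r+1>K/2$. Iterating (8) gives
$$f(N)\le\sum_{h<r}\frac2{N_h}+\frac6{N_r+1}\le\frac4K+\frac{12}K=\frac{128\sigma^2}{b^2}.\qquad\square$$

*Proof of Theorem 5.1.* The pilot takes $O(nk)$ operations, and the races use disjoint blocks. So the running time follows from Theorem 4.1. The cascade always returns a policy.

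**(a)** For $m=0$ this is Lemma B.1. Otherwise condition on the pilot. The scales $b_1>M$ and $b_2\ge2M$ are then fixed, and the remaining data are still i.i.d. with their original law. The conditional probability of returning $\pi_j$ is $q_j+a\,p'_j$, where $q_j$ and $a$ refer to the race and $p'_j$ to the cascade. By Theorem 4.1 and Lemma B.1, these probabilities satisfy Definition 3.2 for every pilot. Averaging over the pilot preserves the equalities and the strict inequalities.

For the remaining parts, put
$$s_j^2=\mathbf E(Z_j-Z_1)^2,\qquad s=\max_js_j,\qquad Q_j=\sum_{i\le m}(Z_{ij}-Z_{i1})^2.$$
The triangle inequality in $L^2$ gives $s\le\sigma\le2s$.

**(b)** Let $B=M+\sigma^2/\Delta$. We show that
$$1-p_*\le5k\,e^{-m\Delta/(144B)}. \tag{9}$$
This suffices because $m\ge n/3-1$, $\Delta\le B$ and $5e^{1/144}<6$. The right side of (9) exceeds 1 when $m\Delta<B$, so assume $m\Delta\ge B$.

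Put $t=(s^2+M\Delta)/2$. Let $\mathcal E$ be the event that, for all $j$,
$$|\hat V_*-\hat V_j-\Delta_j|\le\Delta/2\qquad\text{and}\qquad|Q_j/m-s_j^2|\le t.$$
For the first inequality, apply (7) with $v=\sigma^2$ and $c=2M$. The failure probability is at most $2e^{-m\Delta/(8B)}$. For the second, take $v=M^2s^2\le2M^2t$ and $c=M^2$. The failure probability is at most
$$2e^{-3mt/(14M^2)}\le2e^{-3m\Delta/(28M)}\le2e^{-m\Delta/(10B)}.$$
Hence $\Pr(\mathcal E^c)\le4k\,e^{-m\Delta/(10B)}$.

On $\mathcal E$, the best policy has the largest pilot estimate and $\hat\Delta\in[\Delta/2,3\Delta/2]$. Also
$$\frac{s^2-M\Delta}2\le\frac Qm\le\frac{3s^2+M\Delta}2\le\frac32B\Delta.$$
Since $B/m\le\Delta$, this gives $Q/m^2\le\frac32\Delta^2$. Therefore $d\in[\Delta/2,3\Delta/2]$ as well. It follows that
$$b_1\ge24\Big(M+\frac{2Q}{3m\Delta}\Big)\ge16M+\frac{8s^2}\Delta\ge M+\frac{2\sigma^2}\Delta$$
and
$$b_1\le24\Big(M+\frac{2Q}{m\Delta}\Big)\le24\Big(2M+\frac{3s^2}\Delta\Big)\le72B.$$
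By part 3 of Theorem 4.2, given any pilot in $\mathcal E$, the race in step 4 returns $\pi_*$ except with probability at most $ke^{-m\Delta/(144B)}$. Adding $\Pr(\mathcal E^c)$ proves (9).

**(c)** The regret is at most $M$, and it is zero if $\sigma=0$. So assume $n\ge3$ and $\sigma>0$.

Since $d\ge\sqrt Q/m$, we have $b_1\le24(M+\sqrt Q)\le17b_2$. Also $n-2m\ge m$. By part 1 of Theorem 4.2 and Lemma B.1, the regret given the pilot is at most
$$\Lambda\Big(\frac{23b_2}m+\frac{128\sigma^2}{b_2}\Big). \tag{10}$$
It remains to bound $\mathbf Eb_2$ and $\mathbf E[1/b_2]$.

Each $Q_j/M^2$ is a sum of $m$ i.i.d. variables in $[0,1]$ with mean $s_j^2/M^2$. Jensen's inequality and the bound $e^x\le1+2x$ on $[0,1]$ give
$$e^{\mathbf EQ/M^2}\le\sum_j\mathbf Ee^{Q_j/M^2}\le k\,e^{2ms^2/M^2}.$$
Thus $\mathbf EQ\le M^2\ln k+2m\sigma^2$, and
$$\mathbf Eb_2\le2\sqrt{M^2+\mathbf EQ}\le2M\sqrt\Lambda+3\sigma\sqrt m.$$

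Now choose $j$ with $s_j=s$ and put $\alpha=s^2/M^2$. For $0<x\le1$ and $0\le y\le1$, convexity gives $x^y\le1-y+yx$. Hence
$$\mathbf E\frac1{1+Q_j/M^2}=\int_0^1\mathbf E\,x^{Q_j/M^2}\,dx\le\int_0^1(1-\alpha+\alpha x)^m\,dx\le\frac1{m\alpha}.$$
As $Q\ge Q_j$, it follows that
$$\mathbf E\frac1{b_2}\le\frac12\Big(\mathbf E\frac1{M^2+Q}\Big)^{1/2}\le\frac1{2s\sqrt m}\le\frac1{\sigma\sqrt m}.$$

Taking expectations in (10), the regret is at most
$$\frac{197\,\Lambda\sigma}{\sqrt m}+\frac{46\,\Lambda^{3/2}M}{m}.$$
Finally, $m\ge n/5$ and $\Lambda\le\frac52\ln k$. □

## C LOWER BOUND PROOFS

We use the data processing inequality for the Kullback–Leibler divergence, Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and the elementary bound
$$\ln\frac{1+x}{1-x}\le\frac{2x}{1-x}\le4x\qquad(0\le x\le1/2). \tag{11}$$

*Proof of Theorem 6.1.* Under $\nu_0$, let $(x,r)$ be uniform. Choose $j$ with $q:=p_j(\nu_0)\le1/k$. Under $\nu_1$, let $x$ be uniform and
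$$\Pr(r=1\mid x)=\tfrac12+2\Delta(2x_j-1).$$
Then $V_j(\nu_1)=1/4+\Delta$, and all other values are $1/4$. So $p:=p_j(\nu_1)\ge1-\delta$.

A trajectory reveals $r$ only when $A=1$. By (11), the sum of the two directed divergences between the laws of the data is
$$\frac nW\cdot2\Delta\ln\frac{1+4\Delta}{1-4\Delta}\le\frac{32n\Delta^2}W.$$
By data processing, this sum is at least
$$(p-q)\ln\frac{p(1-q)}{q(1-p)}\ge\frac14\ln\frac{3k}{8\delta}\ge\frac18\ln\frac k\delta,$$
where the last step uses $k/\delta\ge8$. □

**Lemma C.1.** *Suppose that an algorithm is fair on $\mathcal F(k,W)$, or on $\mathcal F_\infty$, at sample size $n$. In every environment $\nu$ of that family, $V_j(\nu)=V_l(\nu)$ implies $p_j(\nu)=p_l(\nu)$.*

*Proof.* Both families are closed under mixtures. Along a segment $(1-t)\nu+t\nu'$, the values and the law of one trajectory are affine in $t$. Each selection probability is therefore a polynomial in $t$ of degree at most $n$. Also, every vector in $[0,1]^k$ is the value vector of some environment: take $r=1$ and independent coordinates of $x$ with the given means.

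First suppose that $V_j(\nu)$ is maximal, possibly with ties. Choose $\nu'$ with distinct values and with $\pi_j$ best. For all but finitely many $t\in(0,1]$, the mixture has distinct values and $\pi_j$ is best. Fairness and the limit $t\to0$ show that $p_j(\nu)$ is a largest selection probability. In particular, two policies that tie for the maximal value are selected equally often.

Now let $V_j(\nu)=V_l(\nu)$ be any tie. Choose $\nu'$ in which these two policies have value 1 and all others have value 0. For $t\in[1/2,1]$, the two policies tie for the maximal value in the mixture. The polynomial $p_j-p_l$ thus vanishes on $[1/2,1]$, and so it vanishes at $t=0$. □

*Proof of Theorem 6.2.* Let $L=\lfloor\log_4k\rfloor$. Then $L\ge1$ and $L\ge\frac13\ln k$. Since $\sum_{g=0}^L3^g\le4^L\le k$, we can partition the candidates into levels $G_0,\dots,G_L$ with $|G_g|=3^g$ for $g<L$ and $|G_L|\ge3^L$. Put
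$$\eta=\min\Big\{\frac1{16}\sqrt{\frac Wn},\ \frac1{8L}\Big\}.$$
Define environments $\nu_+$ and $\nu_-$ as equal mixtures of two components.

- In the first component, $r=1$ and the coordinates of $x$ are independent. For $j\in G_g$, the mean of $x_j$ is $1-2\eta g$ if $g$ is even, and $\frac12-2\eta g$ if $g$ is odd.
- In the second component, $x_j=1$ exactly when $j$ lies in an odd level, and $r$ is Bernoulli with mean $\frac12\pm2\eta$.

All these means lie in $[0,1]$. For $j\in G_g$,
$$V_j(\nu_\pm)=\begin{cases}\frac12-\eta g,& g\text{ even},\\[2pt] \frac12-\eta g\pm\eta,& g\text{ odd}.\end{cases}$$
Thus each even level $g<L$ ties with level $g+1$ under $\nu_+$. Each odd level $g<L$ ties with level $g+1$ under $\nu_-$.

Let $\mathcal A_{\rm even}$ be the event that the output lies in an even level $g<L$, and define $\mathcal A_{\rm odd}$ likewise. By Lemma C.1, when levels $g$ and $g+1$ tie, the latter is selected at least three times as often as the former. In each environment the tied pairs of levels are disjoint. Therefore
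$$\Pr\nolimits_+(\mathcal A_{\rm even})\le\tfrac14,\qquad\Pr\nolimits_-(\mathcal A_{\rm odd})\le\tfrac14.$$

Revealing which component produced each trajectory can only increase the divergence between the two laws of the data. With this information, the laws differ only in the reward from the second component when $A=1$. That case has probability $1/(2W)$. By (11), the divergence for $n$ trajectories is at most
$$\frac n{2W}\cdot4\eta\ln\frac{1+4\eta}{1-4\eta}\le\frac{32n\eta^2}W\le\frac18.$$
The total variation distance is thus at most $1/4$, and $\Pr_-(\mathcal A_{\rm even})\le1/2$.

Under $\nu_-$, it follows that with probability at least $1/4$ the algorithm abstains or returns a member of $G_L$. The best value under $\nu_-$ is $1/2$, and every $j\in G_L$ has
$$\Delta_j\ge\eta L\ge\tfrac1{48}\min\{1,(\ln k)\sqrt{W/n}\}.\qquad\square$$

*Proof of Corollary 6.3.* Apply Theorem 6.1 with $\delta=1/4$ and $\Delta=\frac1{16}\min\{1,\sqrt{W\ln k/n}\}$. The sample size it requires exceeds $n$. So every algorithm errs with probability more than $1/4$ in some environment with this gap, and has regret at least $\Delta/4$ there.

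For the matching upper bound, the loss of plain IS is at most 1 and at most twice its largest estimation error. By (7) with $v=c=W$, that error exceeds $x\in(0,1]$ with probability at most $\min\{1,2ke^{-3nx^2/(8W)}\}$. Integration gives regret $O(\sqrt{W\ln k/n})$.

For fair algorithms, the upper bound is (2). The lower bound follows from Theorem 6.2 when $k\ge4$. When $k\in\{2,3\}$, the two rates agree up to a constant, so the first lower bound suffices. □

*Proof of Theorem 6.4.* Fix $\nu$ and assume, by symmetry, that $\gamma=V_1(\nu)-V_2(\nu)\ge0$. Let $\nu_{u,a}$ be the environment in which the observation is always $((0,1),u)$ and $r$ is Bernoulli with mean $a$. Define
$$f_u(t)=(p_1-p_2)\big((1-t)\nu+t\nu_{u,0}\big).$$
This is a polynomial of degree at most $n$.

For $t\in[1/2,1]$, put $a=(1-t)\gamma/t\in[0,1]$. The policies tie under $(1-t)\nu+t\nu_{u,a}$, so Lemma C.1 gives $p_1=p_2$ there. Replacing $a$ by 0 changes the law of one trajectory by at most $1/u$ in total variation. Hence $|f_u(t)|\le2n/u$ on $[1/2,1]$.

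Lagrange interpolation at $n+1$ fixed points of that interval shows that $f_u(0)\to0$ as $u\to\infty$. But $f_u(0)=p_1(\nu)-p_2(\nu)$ for every $u$, so this difference is zero. □
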